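\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dirac}{\boldsymbol{\delta}}
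\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Proof of the Convergence Rate for $N$-Player\\
Stackelberg Games with Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensoussan, Huang, Wang and Yam proved that a solution of a mean field
Stackelberg game with random response delays yields an approximate
Stackelberg Nash equilibrium of the $N$-player game. Their error is of order
$r(N-1)^{(q-2)/(3q-4)}$, where $r$ is the rate of convergence of empirical
measures in squared $2$-Wasserstein distance. We give a short, self-contained
proof, which raises the exponent to $1/2$. As in their work, the limiting game
is assumed solvable, the dynamics are Lipschitz, the costs are locally Lipschitz
with quadratic growth, the initial data and optimal controls satisfy moment
bounds of order $q>4$, and deviations range over bounded sets. Their H\"older
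continuity conditions are not needed. The proof rests on one observation: given
the leader's entire history, the limiting followers, each with its own random
delay, are an independent sample from the mean field.

\medskip
\noindent\textbf{Keywords:} Stackelberg games; Mean field limit; Random delay;
Conditional propagation of chaos.

\noindent\textbf{Mathematics Subject Classification (2020):} 91A65; 91A16; 91A15
\end{abstract}

\section{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and
Caines \cite{HMC}, supply approximate equilibria for games with many players.
In the Stackelberg version a leader commits to a control first and the
population then responds \cite{BCY16}. Bensoussan, Chau and Yam \cite{BCY15}
let each follower observe the leader after a private random delay, and proved
convergence without a rate. For models without delay, rates were obtained by
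Carmona and Zhu \cite{CZ} in games with a major player, and by Dayanikli and
Lauri\`ere \cite{DL} in Stackelberg games.

Bensoussan, Huang, Wang and Yam \cite{BHWY} obtained a rate for a general model
with random delays, interaction through empirical measures, and controlled
diffusion coefficients. Let $n_1$ be the dimension of a follower's state, and put
\begin{equation}\label{eq:r}
r(n):=\begin{cases}
n^{-1/2},& n_1<4,\\
n^{-1/2}\log n,& n_1=4,\\
n^{-2/n_1},& n_1>4.
\end{cases}
\end{equation}
(This function is called $f$ in \cite{BHWY}.) Their main result
\cite[Theorem 5.4]{BHWY} bounds the equilibrium errors of the leader and the
followers by a multiple of $r(N-1)^{(q-2)/(3q-4)}$, where $q>4$ is the order of
the moment assumptions. They treat a constant delay first. For finitely many
delays they sort the followers into groups and compare mixtures of measures.
They reach a general delay by discretization, which requires H\"older continuity
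of the optimal states in the delay.

In this article we prove their theorem directly, with errors of order
$r(N-1)^{1/2}$ (Theorem~\ref{thm:main}). For $n_1>4$ this is $N^{-1/n_1}$
instead of $N^{-2(q-2)/(n_1(3q-4))}$. We keep their notion of equilibrium, their
Lipschitz and moment assumptions, and their hypothesis that the limiting game
has a solution obeying linear norm bounds. We drop the H\"older conditions on
the leader's initial path and on the followers' controls. There are two
simplifications.
\begin{enumerate}
\item[(i)] \emph{We do not condition on the delays.} The mean field is defined
as a mixture of conditional laws, with a different $\sigma$-field for each
delay. All these $\sigma$-fields can be replaced by the leader's entire history.
The mixture is then the conditional law of a single follower, whose delay is
just part of its private randomness (Lemma~\ref{lem:iid}). The usual bound for
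empirical measures applies at once. This replaces the mixture inequalities, the
H\"older estimate and the discretization
\cite[Lemmas 2.2, 2.3, 3.5, 4.2 and 4.4]{BHWY}.
\item[(ii)] \emph{We compare every strategy profile with the same independent
sample.} A follower who deviates is still compared with its undeviated limit,
and the discrepancy enters with weight $1/N$. One scalar Gr\"onwall inequality
then covers all players, with or without deviations
(Proposition~\ref{prop:conv}). No separate moment estimates for the $N$-player
system are needed.
\end{enumerate}

The tools are classical. The coupling is that of Sznitman \cite{Sz}, and the
comparison of costs follows the usual pattern of \cite{HMC,CD}. Conditioning on
a common source of noise is standard \cite{CZ,CD}; see \cite{BH} for a recent
use with controlled volatility. The change of $\sigma$-field in (i) is an
instance of the immersion property of Br\'emaud and Yor \cite{BY}. It appears in
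\cite[Lemma 2.4]{BHWY}, where it serves to compare neighbouring delays and, in
Appendix~C there, to compute covariances for coefficients linear in the measure.
Our contribution is to use it to identify the conditional law of the whole
sample. The bound for empirical measures is that of Fournier and Guillin
\cite{FG}. It is quoted in \cite{BHWY}, and we include a proof of the case we need.

Section~\ref{sec:form} sets up the two games. Section~\ref{sec:sde} gives the
assumptions and the estimates for a single player. Section~\ref{sec:conv} proves
convergence of the $N$-player system, and Section~\ref{sec:main} deduces the
main theorem. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves
the bound for empirical measures.

\section{Preliminaries and Problem Formulation}\label{sec:form}

\subsection{Wasserstein distance and empirical measures}

Let $\cP_p$ be the set of probability measures $\mu$ on $\R^{n_1}$ with
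$\cM_p(\mu):=(\int|x|^p\md\mu)^{1/p}<\infty$. Let $W_2$ be the $2$-Wasserstein
distance on $\cP_2$ and $\dirac_x$ the unit mass at $x$, so that
$\cM_2(\mu)=W_2(\mu,\dirac_0)$. Pairing atoms with equal indices gives
\begin{equation}\label{eq:pair}
W_2^2\Big(\frac1n\sum_{j=1}^n\dirac_{y_j},\frac1n\sum_{j=1}^n\dirac_{x_j}\Big)
\le\frac1n\sum_{j=1}^n|y_j-x_j|^2 .
\end{equation}
The next lemma is a special case of \cite[Theorem 1]{FG}; see
Appendix~\ref{app}.

\begin{lemma}\label{lem:FG}
Let $q>4$ and $\mu\in\cP_q$. The empirical measure $\hat\mu$ of $n\ge2$
independent samples from $\mu$ satisfies
$\E W_2^2(\hat\mu,\mu)\le C(n_1,q)\,\cM_q^2(\mu)\,r(n)$.
\end{lemma}

Throughout, $N\ge3$, so that
\begin{equation}\label{eq:rfacts}
1/N\le r(N-1)\le1,\qquad r(N)\le2r(N-1).
\end{equation}
For a process $\alpha$ we write
$\|\alpha\|_{\cL^p}^p=\E\int_0^T|\alpha(t)|^p\md t$ and
$\|\alpha\|_{\cS^p}^p=\E\sup_t|\alpha(t)|^p$. Vectors and matrices carry the
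Euclidean norm.

\subsection{Problem formulation}

The model is that of \cite{BHWY}, in a notation that treats all players alike.
Fix $T>0$ and $0\le a\le b$. The leader has a measurable initial path
$\xi_0:[-b,0]\to\R^{n_0}$ and a Brownian motion $B_0$. Follower $i$ has an
initial state $\xi_i\in\R^{n_1}$, a Brownian motion $B_i$, and a delay
$\Delta_i\in[a,b]$ with an arbitrary law $\pi$. All these data are mutually
independent, and the triples $(\xi_i,B_i,\Delta_i)$, $i\ge1$, have the same law.
Let $(\F^0_t)_{t\ge-b}$ be the filtration generated by $\xi_0$ and then by $B_0$.
For $i\ge1$ let $\F^i_t=\sigma(\xi_i,B_i(s):s\le t)$. Let $\F_t$ be generated by
all these $\sigma$-fields and all the delays. Filtrations are completed.

An \emph{environment} is an $\F$-progressive process $e=(\mu,w)$ with values in
$\cP_2\times\R^{n_0}$ and $\E\int_0^T|e(t)|^2\md t<\infty$. Here
\[
|e|:=\cM_2(\mu)+|w|,\qquad \dist(e,e'):=W_2(\mu,\mu')+|w-w'|.
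\]
The components represent the population and the observed state of the leader.
A \emph{control} is an $\F$-progressive process $v$, with values in a Euclidean
space, such that $\|v\|_{\cL^2}<\infty$. In the environment $e$ and under the
control $v$, follower $i$ has the state $x=S_i[e,v]$ and the cost $J_i[e,v]$
given by
\begin{equation}\label{eq:one}
\begin{aligned}
&\mathrm{d}x=g_1(x,e,v)\md t+\sigma_1(x,e,v)\md B_i,\qquad x(0)=\xi_i,\\
&J_i[e,v]=\E\Big[\int_0^Tf_1(x,e,v)\md t+h_1(x(T),e(T))\Big].
\end{aligned}
\end{equation}
We define $S_0[\mu,v]$ and $J_0[\mu,v]$ in the same way from
$g_0,\sigma_0,f_0,h_0$ and $B_0$, with $x=\xi_0$ on $[-b,0]$. The leader's
environment is a measure $\mu$ alone, identified with $(\mu,0)$.

The leader uses an $\F^0$-progressive control $v_0$. A \emph{flow} is a
$\cP_2$-valued process $z$, progressive for $(\F^0_{t-a})$, with
$\|\cM_2(z)\|_{\cL^2}<\infty$. Given a flow, put
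\[
\cH^\delta_t:=\F^0_{t-\delta}\vee\sigma(z(s):s\le t)\subset\F^0_T,\qquad
\mathcal G^{i,\delta}_t:=\cH^\delta_t\vee\F^i_t .
\]
A \emph{strategy} of follower $i$ is a family $v_i=(v_i^\delta)_{\delta\in[a,b]}$
of $\mathcal G^{i,\delta}$-progressive controls with $\tn{v_i}_2<\infty$, where
\[
\tn{v_i}_p:=\sup_{\delta\in[a,b]}\|v_i^\delta\|_{\cL^p}.
\]
Strategies are jointly measurable in $(\delta,t,\omega)$, for the product of the
Borel $\sigma$-field and the progressive $\sigma$-field of $\F^0\vee\F^i$. This
is implicit in \cite{BHWY}, since the game is defined by substituting $\Delta_i$
for $\delta$. By independence,
$\|v_i^{\Delta_i}\|_{\cL^p}\le\tn{v_i}_p$.

\subsubsection{The $N$-player game}

For $0\le k\le N$ let $I_k=\{1,\dots,N\}\setminus\{k\}$. A profile
$\mathbf v=(v_0,v_1,\dots,v_N)$ determines the states through
\begin{equation}\label{eq:N}
y_0=S_0[\mu^0,v_0],\qquad
Y_j=S_j\big[(\mu^j,y_0(\cdot-\Delta_j)),v_j^{\Delta_j}\big],\qquad
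\mu^k=\frac1{|I_k|}\sum_{j\in I_k}\dirac_{Y_j}.
\end{equation}
By \eqref{eq:pair} and the assumptions of Section~\ref{sec:sde}, this is an SDE
whose coefficients are Lipschitz in the path, so it has a unique solution in
$\cS^2$. The costs of the leader, and of follower $i$ when its delay is
$\delta$, are
\[
\cJ^{0,N}(\mathbf v)=J_0[\mu^0,v_0],\qquad
\cJ^{i,\delta,N}(\mathbf v)=J_i\big[(\mu^i,y_0(\cdot-\delta)),v_i^\delta\big].
\]

\subsubsection{The limiting game}

Given $v_0$ and a flow $z$, put $x_0=S_0[z,v_0]$ and
$e^\delta=(z,x_0(\cdot-\delta))$.

\begin{problem}\label{prob}
\emph{Step 1.} For each $v_0$ with $\|v_0\|_{\cL^q}<\infty$, find a flow
$z=z[v_0]$ and strategies $u_i=u_i[v_0]$ with two properties. First,
$u_i^\delta$ minimizes $J_i[e^\delta,\cdot\,]$ over the
$\mathcal G^{i,\delta}$-progressive controls. Second, the states
$x_i^\delta=S_i[e^\delta,u_i^\delta]$ satisfy, for all $i$ and $t\in[0,T]$,
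\begin{equation}\label{eq:fix}
z(t)=\int_{[a,b]}\mathrm{Law}\big(x_i^\delta(t)\,\big|\,\cH_t^\delta\big)\,
\pi(\mathrm d\delta)\quad\text{a.s.}
\end{equation}
\emph{Step 2.} Among these $v_0$, find a minimizer $u_0$ of $J_0[z[v_0],v_0]$.
\end{problem}

As usual for SDEs with a parameter \cite{SY}, we take $x_i^\delta$ jointly
measurable, and then
\[
X_i:=x_i^{\Delta_i}=S_i\big[e^{\Delta_i},u_i^{\Delta_i}\big].
\]
Write $\mathbf u[v_0]=(v_0,u_1[v_0],\dots,u_N[v_0])$, and let $\mathbf v^i[v_0]$
be this profile with $u_i[v_0]$ replaced by a strategy $v_i$. Strategies in these
profiles refer to the flow $z[v_0]$. The following notion is that of
\cite[Definitions 1--3]{BHWY}.

\begin{definition}\label{def:eq}
For $\kappa,\gamma\ge0$ let
\[
\cU_0(\gamma)=\{v_0:\|v_0\|_{\cL^q}^2\le\gamma\},\qquad
\cU_i(\kappa,v_0)=\{v_i:\tn{v_i}_2^2\le\kappa(1+\|v_0\|_{\cL^2}^2)\}.
\]
The profile $\mathbf u[u_0]$ is an
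\emph{$(\varepsilon_1,\varepsilon_2)$-Stackelberg Nash equilibrium} if
$u_0\in\cU_0(\gamma)$, $u_i[u_0]\in\cU_i(\kappa,u_0)$ for all $i$, and
\begin{align*}
\cJ^{i,\delta,N}(\mathbf u[u_0])&\le\cJ^{i,\delta,N}(\mathbf v^i[u_0])+\varepsilon_1
&&\text{for all $i$, $\delta$ and }v_i\in\cU_i(\kappa,u_0),\\
\cJ^{0,N}(\mathbf u[u_0])&\le\cJ^{0,N}(\mathbf u[v_0])+\varepsilon_2
&&\text{for all }v_0\in\cU_0(\gamma).
\end{align*}
\end{definition}

\section{Assumptions and Estimates for Controlled SDEs}\label{sec:sde}

For $\theta=(x,e,v)$ put $|\theta|=|x|+|e|+|v|$ and
$\dist(\theta,\theta')=|x-x'|+\dist(e,e')+|v-v'|$. The following are
Assumptions 1(i) and 2 of \cite{BHWY}. They are in force from now on.

\begin{assumption}\label{ass:init}
For some $q>4$, $\E\sup_{t\in[-b,0]}|\xi_0(t)|^q+\E|\xi_1|^q<\infty$.
\end{assumption}

\begin{assumption}\label{ass:coef}
There is $L$ such that, for $k=0,1$ and all $\theta,\theta'$,
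\begin{align*}
|g_k(\theta)-g_k(\theta')|+|\sigma_k(\theta)-\sigma_k(\theta')|&\le L\,\dist(\theta,\theta'),\\
|g_k(\theta)|+|\sigma_k(\theta)|&\le L(1+|\theta|),\\
|f_k(\theta)-f_k(\theta')|&\le L(1+|\theta|+|\theta'|)\,\dist(\theta,\theta').
\end{align*}
The last inequality also holds for $h_k$, with the variable $v$ omitted.
\end{assumption}

The letter $C$ denotes constants depending only on $n_1,q,L,T$ and the moments
in Assumption~\ref{ass:init}. The next lemma concerns one player, leader or
follower, in a given environment. It involves no interaction.

\begin{lemma}\label{lem:one}
Fix $0\le i\le N$, and let $x=S_i[e,v]$ and $x'=S_i[e',v']$.
\begin{enumerate}
\item[(a)] For $p\in\{2,q\}$ and every stopping time $\tau\le T$,
\[
\E\sup_{s\le\tau}|x(s)|^p\le C\Big(1+\E\int_0^\tau(|e|^p+|v|^p)\md s\Big).
\]
\item[(b)] For $t\in[0,T]$,
\[
\E\sup_{s\le t}|x(s)-x'(s)|^2\le C\,\E\int_0^t\big(\dist(e,e')^2+|v-v'|^2\big)\md s.
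\]
\item[(c)] If $\E|e(t)|^2\le m^2$ and $\E\,\dist(e(t),e'(t))^2\le\rho^2$ for all
$t\in[0,T]$, where $m,\rho\ge0$, then
\[
|J_i[e',v]-J_i[e,v]|\le C\rho\,\big(1+m+\rho+\|v\|_{\cL^2}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are the textbook estimates for Lipschitz SDEs with random
coefficients \cite[Chapter 3]{Zh}. Indeed, the Burkholder--Davis--Gundy and
H\"older inequalities give them with $|x|^p$, respectively $|x-x'|^2$, added to
the integrand on the right, and Gr\"onwall's inequality removes that term.

For (c), take $v'=v$, $\theta=(x,e,v)$, $\theta'=(x',e',v)$ and
$D=\dist(\theta,\theta')$. By (b), $\E D(t)^2\le C\rho^2$ for all $t$. Since
$|\theta'|\le|\theta|+D$, the running costs differ by at most
$L(1+2|\theta|+D)D$. The same holds for the terminal costs, with $v$ omitted.
Now apply the Cauchy--Schwarz inequality and (a) with $p=2$.
\end{proof}

\section{Convergence of the $N$-player System}\label{sec:conv}

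In this section we fix $v_0$ and a solution $(z,u_1,\dots,u_N)$ of Step 1 of
Problem~\ref{prob} such that
\begin{equation}\label{eq:K}
K=K(v_0):=1+\|v_0\|_{\cL^q}^2+\max_{i}\tn{u_i}_q^2<\infty .
\end{equation}

\subsection{The limiting followers as an independent sample}

\begin{lemma}\label{lem:iid}
For each $t\in[0,T]$, conditionally on $\F^0_T$, the variables
$X_1(t),\dots,X_N(t)$ are independent with common law $z(t)$.
\end{lemma}

\begin{proof}
The variable $X_i(t)$ is a function of the leader's data and of the triple
$(\xi_i,B_i,\Delta_i)$. These triples are independent of one another and of
$\F^0_T$, which gives the conditional independence.

Fix $\delta$ and a bounded Borel function $\varphi$. If $\alpha$ is
$\cH^\delta_t$-measurable and $\beta$ is $\F^i_t$-measurable, both bounded, then
\[
\E[\alpha\beta\,|\,\F^0_T]=\alpha\,\E\beta=\E[\alpha\beta\,|\,\cH^\delta_t],
\]
because $\cH^\delta_t\subset\F^0_T$ and $\beta$ is independent of $\F^0_T$. By
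the monotone class theorem, the two conditional expectations agree on all bounded
$\mathcal G^{i,\delta}_t$-measurable variables. One such variable is
$\varphi(x_i^\delta(t))$, since every input of its equation is
$\mathcal G^{i,\delta}$-adapted. Integrating out $\Delta_i$ and using
\eqref{eq:fix}, we get
\[
\E[\varphi(X_i(t))\,|\,\F^0_T]
=\int\E[\varphi(x_i^\delta(t))\,|\,\F^0_T]\,\pi(\mathrm d\delta)
=\int\E[\varphi(x_i^\delta(t))\,|\,\cH^\delta_t]\,\pi(\mathrm d\delta)
=\int\varphi\md z(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mom}
We have $\|x_0\|_{\cS^q}^q+\sup_t\E\cM_q^q(z(t))\le CK^{q/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:iid},
\begin{equation}\label{eq:M}
\cM_p^p(z(t))=\E\big[|X_1(t)|^p\,\big|\,\F^0_T\big],\qquad p\in\{2,q\}.
\end{equation}
Since $X_1\in\cS^2$, we have
$\cM_2^2(z(t))\le\E[\sup_s|X_1(s)|^2\,|\,\F^0_T]<\infty$. Hence
$\int_0^T\cM_2^q(z)\md s$ is finite a.s. Let $\tau_n$ be the first time $t$ at
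which $\int_0^t\cM_2^q(z)\md s$ reaches $n$, or $T$ if there is none. Put
\[
\phi(t)=\E\Big[\sup_{s\le t\wedge\tau_n}|x_0(s)|^q+\sup_{s\le t\wedge\tau_n}|X_1(s)|^q\Big].
\]
Apply Lemma~\ref{lem:one}(a) first to $x_0$ and then to $X_1$. This gives
\[
\phi(t)\le C\Big(K^{q/2}+\int_0^t\E\big[\mathbf 1_{\{s\le\tau_n\}}\cM_2^q(z(s))\big]\md s\Big),
\]
so $\phi$ is bounded. The event $\{s\le\tau_n\}$ lies in $\F^0_T$ and
$\cM_2\le\cM_q$, so by \eqref{eq:M} the integrand is at most $\phi(s)$.
Gr\"onwall's inequality yields $\phi(T)\le CK^{q/2}$. Let $n\to\infty$ and use
\eqref{eq:M} once more.
\end{proof}

Let $\nu^k=|I_k|^{-1}\sum_{j\in I_k}\dirac_{X_j}$. By Lemma~\ref{lem:iid} we can
apply Lemma~\ref{lem:FG} conditionally on $\F^0_T$. With Lemma~\ref{lem:mom} and
\eqref{eq:rfacts}, we obtain for all $0\le k\le N$ and $t\in[0,T]$
\begin{equation}\label{eq:sample}
\E W_2^2(\nu^k(t),z(t))\le C\,r(|I_k|)\,\E\cM_q^2(z(t))\le CK\,r(N-1).
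\end{equation}

\subsection{Convergence under arbitrary strategies}

\begin{proposition}\label{prop:conv}
Let the followers use any strategies $v_1,\dots,v_N$ in \eqref{eq:N}, and put
$\eta=\frac1N\sum_{j=1}^N\tn{v_j-u_j}_2^2$. Then
\[
\|y_0-x_0\|_{\cS^2}^2+\max_{0\le k\le N}\,\sup_{t\in[0,T]}\E W_2^2(\mu^k(t),z(t))
\le C\big(K\,r(N-1)+\eta\big).
\]
\end{proposition}

\begin{proof}
The function $\Phi(t)=\max_k\E W_2^2(\mu^k(t),z(t))$ is bounded, because the
$Y_j$ lie in $\cS^2$ and by Lemma~\ref{lem:mom}. For the leader,
Lemma~\ref{lem:one}(b) gives
\begin{equation}\label{eq:lead}
\E\sup_{s\le t}|y_0(s)-x_0(s)|^2\le C\int_0^t\Phi(s)\md s .
\end{equation}
Whatever the value of $\Delta_j$, the environments of $Y_j$ and $X_j$ at a time
$s\le t$ are at distance at most
$W_2(\mu^j(s),z(s))+\sup_{s'\le t}|y_0(s')-x_0(s')|$. So
Lemma~\ref{lem:one}(b) and \eqref{eq:lead} give
\begin{equation}\label{eq:foll}
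\E|Y_j(t)-X_j(t)|^2\le C\int_0^t\Phi(s)\md s+C\tn{v_j-u_j}_2^2 .
\end{equation}
Now pass from $\mu^k$ to $z$ through $\nu^k$. By \eqref{eq:pair},
\eqref{eq:sample}, \eqref{eq:foll} and $|I_k|\ge N/2$,
\[
\Phi(t)\le\frac4N\sum_{j=1}^N\E|Y_j(t)-X_j(t)|^2+CK\,r(N-1)
\le C\Big(K\,r(N-1)+\eta+\int_0^t\Phi(s)\md s\Big).
\]
Gr\"onwall's inequality and \eqref{eq:lead} finish the proof.
\end{proof}

\section{Approximate Stackelberg Equilibrium}\label{sec:main}

\subsection{The followers' game for a fixed $v_0$}

We keep the setting of Section~\ref{sec:conv}.

\begin{proposition}\label{prop:cost}
For all $i\ge1$, all $\delta\in[a,b]$ and every strategy $v_i$,
\begin{align}
\big|\cJ^{i,\delta,N}(\mathbf v^i[v_0])-J_i[e^\delta,v_i^\delta]\big|
&\le C\big(K+\tn{v_i}_2^2\big)\sqrt{r(N-1)},\label{eq:costi}\\
\big|\cJ^{0,N}(\mathbf u[v_0])-J_0[z,v_0]\big|
&\le CK\sqrt{r(N-1)}.\label{eq:cost0}
\end{align}
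\end{proposition}

\begin{proof}
Put $\Lambda=K+\tn{v_i}_2^2$. Only follower $i$ deviates in $\mathbf v^i[v_0]$, so
$\eta\le C\Lambda/N\le C\Lambda\,r(N-1)$. Apply Lemma~\ref{lem:one}(c) with
$e=e^\delta$ and $e'=(\mu^i,y_0(\cdot-\delta))$. We may take $m^2=CK$ by
Lemma~\ref{lem:mom}, and $\rho^2=C\Lambda\,r(N-1)$ by
Proposition~\ref{prop:conv}. Since $r(N-1)\le1$, this gives \eqref{eq:costi}.
For \eqref{eq:cost0}, do the same with $e=z$, $e'=\mu^0$ and $\eta=0$.
\end{proof}

The optimality of $u_i^\delta$ gives
$J_i[e^\delta,u_i^\delta]\le J_i[e^\delta,v_i^\delta]$. Applying
\eqref{eq:costi} to both $u_i$ and $v_i$, we conclude that
\begin{equation}\label{eq:nash}
\cJ^{i,\delta,N}(\mathbf u[v_0])\le\cJ^{i,\delta,N}(\mathbf v^i[v_0])
+C\big(K(v_0)+\tn{v_i}_2^2\big)\sqrt{r(N-1)} .
\end{equation}
Thus the followers are in approximate Nash equilibrium for each such $v_0$.

\subsection{The Stackelberg game}

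As in \cite{BHWY}, solvability of the limiting game is a hypothesis.

\begin{hypothesis}\label{hyp}
Problem~\ref{prob} has a solution, and there is $\widehat C$ such that, for all
$i$ and all $v_0$ with $\|v_0\|_{\cL^q}<\infty$,
\[
\tn{u_i[v_0]}_p^2\le\widehat C\big(1+\|v_0\|_{\cL^p}^2\big),\qquad p\in\{2,q\}.
\]
\end{hypothesis}

The case $p=2$ is \cite[Hypothesis 2]{BHWY}, and serves only to make $u_i[u_0]$
admissible. The case $p=q$ is \cite[Hypothesis 3]{BHWY} without its bound on the
H\"older constant. From here on, $C$ may also depend on $\widehat C$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:init} and \ref{ass:coef} and Hypothesis~\ref{hyp} hold.
Let $N\ge3$, $\kappa\ge\widehat C$ and $\gamma\ge\|u_0\|_{\cL^q}^2$. Then
$\mathbf u[u_0]$ is an $(\varepsilon_1,\varepsilon_2)$-Stackelberg Nash
equilibrium with
\[
\varepsilon_1=C(1+\kappa)(1+\gamma)\sqrt{r(N-1)},\qquad
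\varepsilon_2=C(1+\gamma)\sqrt{r(N-1)}.
\]
In particular, for $\kappa=\widehat C$ both errors are at most
$C(1+\gamma)\,r(N-1)^{\frac{q-2}{3q-4}}$, which is \cite[Theorem 5.4]{BHWY}.
\end{theorem}

\begin{proof}
By Hypothesis~\ref{hyp}, the profile is admissible and
$K(v_0)\le C(1+\gamma)$ for all $v_0\in\cU_0(\gamma)$. By H\"older's inequality,
every $v_i\in\cU_i(\kappa,u_0)$ has $\tn{v_i}_2^2\le C\kappa(1+\gamma)$. So
\eqref{eq:nash} with $v_0=u_0$ gives $\varepsilon_1$.

For $v_0\in\cU_0(\gamma)$, the optimality of $u_0$ gives
$J_0[z[u_0],u_0]\le J_0[z[v_0],v_0]$. Applying \eqref{eq:cost0} to both sides
gives $\varepsilon_2$. The last assertion holds because $r(N-1)\le1$ and
$\frac{q-2}{3q-4}<\frac12$.
\end{proof}

The constants do not depend on $\pi$, except possibly through $\widehat C$. The
theorem therefore also covers the faster rates found in
\cite[Section 5.1]{BHWY} for an uncontrolled $\sigma_0$ and for finitely many
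delays. The following remarks are not needed for the proof.

\begin{remark}
One may prefer to set $\Delta_i=\delta$ in \eqref{eq:N} as well when computing
$\cJ^{i,\delta,N}$. Keeping the $X_j$ unchanged, this adds at most
$C(K+\tn{v_i}_2^2)$ to the right side of \eqref{eq:foll}, for $j=i$ only. That
term has weight $1/N$, so \eqref{eq:costi} and Theorem~\ref{thm:main} still hold.
\end{remark}

\begin{remark}
The order of $\varepsilon_1$ is optimal under our hypotheses, which do not
require unique best responses, up to a factor $\sqrt{\log N}$ when $n_1=4$. Let
$\lambda$ be the law of $\xi_1$. Take scalar controls, $f_1=-v\,W_2(\mu,\lambda)$,
and all other coefficients zero. Then $z\equiv\lambda$, all limiting costs
vanish, and zero controls solve Problem~\ref{prob}. The admissible deviation
$v_i\equiv\sqrt{\kappa/T}$ gains $\sqrt{\kappa T}\,\E W_2(\hat\lambda,\lambda)$,
where $\hat\lambda$ is the empirical measure of $N-1$ samples. We use the usual
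examples for lower bounds \cite[Section 1.2]{FG}. If $\lambda$ is uniform on two
points, the central limit theorem gives
$\E W_2(\hat\lambda,\lambda)\ge cN^{-1/4}$ for large $N$. If $\lambda$ is uniform
on the unit cube, then $W_2(\hat\lambda,\lambda)\ge cN^{-1/n_1}$, because balls
of radius $c'N^{-1/n_1}$ about the samples cover at most half of the cube when
$c'$ is small.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under the assumptions of Theorem~\ref{thm:main}, neither the random delays nor
the controlled diffusion coefficients slow the convergence. The equilibrium
errors are bounded at the rate known for the empirical measure of an independent
sample, whatever the law of the delay. We have not addressed the solvability of
the limiting game, which remains a hypothesis here as in \cite{BHWY}.

\appendix
\section{Proof of Lemma~\ref{lem:FG}}\label{app}

We use the dyadic decomposition of \cite{DSS,FG} and a standard multiscale
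matching; compare \cite{WB}. Write $d=n_1$. By scaling, assume $\cM_q(\mu)=1$.
Let $Q_m=(-2^m,2^m]^d$, $A_0=Q_0$, and $A_m=Q_m\setminus Q_{m-1}$ for $m\ge1$.
Markov's inequality gives $\mu(A_m)\le C2^{-qm}$.

Cut $Q_m$ into $2^{d\ell}$ congruent half-open cubes, and call their
intersections with $A_m$ the cells of level $\ell$ in $A_m$. These partitions are
nested, and the cells have diameter at most $C2^{m-\ell}$. Let $D_{m,\ell}$ be
the sum of $|\hat\mu(F)-\mu(F)|$ over these cells $F$. Since
$\E|\hat\mu(F)-\mu(F)|\le\sqrt{\mu(F)/n}$, the Cauchy--Schwarz inequality gives
\[
\E D_{m,\ell}\le\sqrt{2^{d\ell}\mu(A_m)/n}\le Cn^{-1/2}\,2^{d\ell/2}\,2^{-qm/2}.
\]

Let $R=\lceil d^{-1}\log_2n\rceil$. For $\ell=R,R-1,\dots,0$ in turn, couple
inside each cell of level $\ell$ as much as possible of the parts of $\hat\mu$
and $\mu$ not yet coupled. Up to the end of stage $\ell$, equal masses of the two
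measures have been used in each cell of level $\ell$. So the total uncoupled mass
in $A_m$ is then $D_{m,\ell}$. Within $A_m$, stage $R$ therefore moves mass at
most $\mu(A_m)$, and stage $\ell<R$ moves mass at most $D_{m,\ell+1}$. The
distance moved at stage $\ell$ is at most $C2^{m-\ell}$. Finally, couple the
remaining mass arbitrarily. As $|x-y|^2\le2|x|^2+2|y|^2$, this costs at most
$C\sum_m4^mD_{m,0}$. Hence
\[
W_2^2(\hat\mu,\mu)\le C\sum_{m\ge0}4^m\Big(4^{-R}\mu(A_m)+\sum_{\ell=0}^R4^{-\ell}D_{m,\ell}\Big).
\]
Since $q>4$, the series $\sum_m4^m2^{-qm/2}$ converges. Taking expectations,
\[
\E W_2^2(\hat\mu,\mu)\le C\Big(n^{-2/d}+n^{-1/2}\sum_{\ell=0}^R2^{(d/2-2)\ell}\Big).
\]
The last sum is at most $C$, $C\log n$ or $Cn^{1/2-2/d}$ according as $d<4$,
$d=4$ or $d>4$. In each case the right side is at most $C\,r(n)$. \qed

\end{document}
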